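\documentclass[11pt, reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\co}{\operatorname{co}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Markov and Stationary Nash Equilibria in Stable Discrete-time Stochastic Games with Risk-sensitive Ergodic Cost Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study $N$-player discrete-time stochastic games with risk-sensitive ergodic cost on a Polish state space, with compact action spaces and nonnegative, possibly unbounded, costs. Assuming continuity in the actions, a drift--majorization inequality and a local minorization, we prove that a Nash equilibrium exists in Markov strategies. No additive structure and no dominating measure are needed. If in addition the transitions have densities that are continuous in the actions in a weighted $L^1$ norm, we obtain a time-homogeneous Nash equilibrium with one period of memory, and stationary $\eps$-equilibria for all $\eps>0$. Exact stationary equilibria may not exist. We construct a two-player game with additive costs and transitions which has none, although it satisfies every hypothesis of the existence theorem stated by Bose, Pal, Pradhan and Saha. Under their hypotheses, with positive densities, we determine exactly which additive summands may depend on the actions if a stationary equilibrium is to be guaranteed.
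\end{abstract}

\noindent {\bf Key Words}: Nonzero-sum game, risk-sensitive ergodic cost, Markov equilibrium, stationary equilibrium, additive transitions, counterexample

\noindent {\bf Mathematics Subject Classification}: 91A15, 91A50

\section{Introduction}

We consider finitely many risk-averse players who jointly control a discrete-time Markov chain on a Polish space. Each of them minimizes the growth rate of the expected exponential of his accumulated cost. Our starting point is the main theorem of Bose, Pal, Pradhan and Saha \cite[Theorem 4.1]{BPPS}. It asserts that a stationary Nash equilibrium exists for two players with bounded costs, under uniform ergodicity, a bound on ratios of transition densities, and the additive reward additive transition (ARAT) condition. We prove that a Nash equilibrium exists for any number of players, without the ARAT condition, under weaker stability assumptions which allow unbounded costs. Our equilibrium is Markov rather than stationary. This change cannot be avoided, because we also show that the theorem of \cite{BPPS} is false as stated.

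The risk-sensitive criterion responds to fluctuations of the cost as well as to its mean, and it makes the dynamic programming equations multiplicative. This matters for games. In a risk-neutral ARAT game, the one-stage cost plus the expected continuation cost is a sum of terms which each involve a single action. The one-shot best replies of a player therefore do not depend on the opponent. In the risk-sensitive game an exponential of the one-stage cost multiplies the expected continuation cost, and the players interact again. We shall see that an arbitrarily weak interaction of this kind can destroy all stationary equilibria.

Risk-sensitive control of Markov chains goes back to Howard and Matheson \cite{HM}; see \cite{DS} for general state spaces and \cite{BB} for a survey. Zero-sum games on Borel spaces are treated in \cite{BR}. For nonzero-sum games on countable spaces, stationary equilibria are obtained in \cite{BG,WC19a} for bounded costs and in \cite{WC21} for unbounded costs. Apart from \cite{BPPS}, we know of no work on the nonzero-sum discrete-time ergodic problem on a general state space. More is known for risk-neutral players. Stationary equilibria exist in two-player ARAT games \cite{HPRV,GB} and when the transition law is a combination of finitely many measures \cite{N03,WC19b}; see also \cite{HS}. Stationary $\eps$-equilibria are constructed in \cite{NA}, and discounted equilibria with one period of memory in \cite{BD,JN}. In the other direction, Levy \cite{L} and Levy and McLennan \cite{LM} found discounted games without stationary equilibria. The example of \cite{LM} has absolutely continuous transitions, but it is not a two-player ARAT game.

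Our existence results all assume continuity in the actions, a drift--majorization inequality and a local minorization (Assumptions \ref{A1} and \ref{A2}). Under these alone, Theorem \ref{T:markov} gives a Markov Nash equilibrium. If the transitions also have norm continuous densities (Assumption \ref{A3}), Theorem \ref{T:homog} gives a Nash equilibrium with one period of memory and stationary $\eps$-equilibria. Under the same three assumptions, Theorem \ref{T:stat} gives exact stationary equilibria for kernels of finite rank and for three classes of two-player games. The three assumptions follow from the hypotheses of \cite{BPPS}, where we read the bound on ratios of densities as requiring the densities to be positive. Theorem \ref{T:counter} is the counterexample. Corollary \ref{C:dich} combines the two sides: under the hypotheses of \cite{BPPS}, stationary equilibria can fail to exist precisely when both players may affect the transitions and some player's cost may depend on his own action.

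For the Markov equilibrium we prove a Harnack type estimate, uniform in the horizon, for the finite-horizon equilibria given by backward induction (cf.\ \cite{R}). We then concatenate these equilibria in blocks, a familiar device in repeated games. For the time-homogeneous results we solve a convexified system of eigenvalue equations. The convexification is due to Nowak and Raghavan \cite{NR}, the separate treatment of atoms to Nowak \cite{N03}, and the use of Mertens' theorem \cite{M} to obtain one period of memory follows \cite{BD}. Those papers concern discounted games, where there is no eigenvalue to be found. The counterexample shares with \cite{KRS,LM} the idea of forcing a mixture which no measurable selection can reproduce. Here the mixture is forced by a pair of Cauchy transforms.

Section 2 describes the model and the assumptions. Section 3 deals with the optimality equations and Section 4 with the existence of equilibria. The counterexample occupies Section 5.

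\section{The Game Model}

A game with $N\ge2$ players is given by the following data.
\begin{itemize}
\item A Polish state space $X$.
\item Compact metric action spaces $A_1,\dots,A_N$. We put $A=\prod_iA_i$ and $\Sigma=\prod_i\mathcal P(A_i)$, where $\mathcal P(\cdot)$ denotes the probability measures with the weak topology. Functions on $A$ are extended to $\Sigma$ by integration against the product measure.
\item A Borel transition kernel $P$ from $X\times A$ to $X$.
\item Borel cost functions $c_i:X\times A\to[0,\infty)$, continuous on $A$ for each state.
\end{itemize}

A strategy $\pi^i$ of player $i$ assigns, in a Borel way, an element of $\mathcal P(A_i)$ to each history $h_t=(x_0,a_0,\dots,a_{t-1},x_t)$. It is \emph{Markov} if this element depends only on $(t,x_t)$, and \emph{stationary} if it depends only on $x_t$. It has \emph{one period of memory} if for $t\ge1$ it is a function of $(x_{t-1},a_{t-1},x_t)$ which does not depend on $t$. The players randomize independently. A profile $\pi=(\pi^1,\dots,\pi^N)$ and an initial state $x$ determine the law $P^\pi_x$ of the process $(X_t,a_t)$, with expectation $E^\pi_x$. The superscript $-i$ refers to the players other than $i$.

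\medskip
\noindent{\bf Ergodic cost criterion:} Player $i$ minimizes
\[
J_i^\pi(x)=\limsup_{n\to\infty}\frac1n\ln E_x^\pi[Z^i_n],\qquad Z_n^i=\exp\Big(\sum_{t=0}^{n-1}c_i(X_t,a_t)\Big).
\]
His positive risk parameter has been absorbed into $c_i$.

\medskip
\noindent{\bf Nash equilibrium:} A profile $\pi^*$ is an \emph{$\eps$-equilibrium} if $J_i^{\pi^*}(x)\le J_i^{\pi^i,\pi^{*-i}}(x)+\eps$ for all $i$, all $x$ and all strategies $\pi^i$. For $\eps=0$ it is a \emph{Nash equilibrium}. We call $\pi^*$ a Nash equilibrium \emph{with values} $\rho_1,\dots,\rho_N\in\mathbb R$ if it has the stronger property
\begin{equation}\label{values}
\lim_{n\to\infty}\frac1n\ln E_x^{\pi^*}[Z^i_n]=\rho_i\le\liminf_{n\to\infty}\frac1n\ln E_x^{\pi^i,\pi^{*-i}}[Z^i_n]\qquad\text{for all }i,\ x,\ \pi^i .
\end{equation}

Fix a Borel function $V:X\to[1,\infty)$. Let $\mathbb B_V$ be the space of Borel functions with $\|f\|_V=\sup|f|/V<\infty$, and write
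\[
Pf(x,a)=\int_Xf(y)P(dy|x,a),\qquad Q_if(x,a)=e^{c_i(x,a)}Pf(x,a).
\]
The next two assumptions are in force until the end of Section 4.

\begin{assumption}\label{A1}
For all $f\in\mathbb B_V$ and $x\in X$, the function $Pf(x,\cdot)$ is finite and continuous.
\end{assumption}

\begin{assumption}\label{A2}
There are $\beta\in(0,1)$, $L>0$ and $\nu\in\mathcal P(X)$ with $\nu(V)<\infty$ such that:
\begin{itemize}
\item[(i)] $Q_if(x,a)\le\beta V(x)+L\nu(f)$ for all $i,x,a$ and all Borel $f$ with $0\le f\le V$;
\item[(ii)] for each $r\ge1$ there are an integer $m\ge1$ and $\alpha>0$ such that $P_x^\pi(X_m\in\cdot\,)\ge\alpha\nu$ for all Markov profiles $\pi$ and all $x$ with $V(x)\le r$.
\end{itemize}
\end{assumption}

\begin{rem}\label{R:ex}
We give three classes of examples.

(a) \emph{The setting of \cite{BPPS}.} Suppose that $c_i\le\bar c$ and $P(dy|x,a)=p(x,a,y)\lambda(dy)$, where $p$ is Borel, positive, continuous in $a$, and satisfies $p(x,a,y)/p(x',a,y)\le\kappa$. These conditions are among the hypotheses of \cite{BPPS}; positivity is implicit there in the use of the quotient. Take $V=1$. By Scheff\'e's lemma, $a\mapsto p(x,a,\cdot)$ is continuous in $L^1(\lambda)$, so Assumption \ref{A1} holds. Fix $x_0$ and put $\underline p(y)=\min_ap(x_0,a,y)>0$. The continuous functions $a\mapsto\int(p(x_0,a,\cdot)-k\underline p)^+d\lambda$ decrease to $0$ as $k\to\infty$, uniformly by Dini's theorem. Hence, for some $k$,
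\[
Q_if(x,a)\le\tfrac12+k\kappa e^{\bar c}\int f\underline p\,d\lambda\qquad(0\le f\le1).
\]
Also $p(x,a,\cdot)\ge\underline p/\kappa$. So Assumption \ref{A2} holds with $\nu$ proportional to $\underline p\,\lambda$ and $m=1$. Neither additivity nor the ergodicity condition \cite[Assumption 2.2]{BPPS} has been used.

(b) \emph{Kernels without densities.} If $P(\cdot|x,a)\ge\alpha\nu$, $c_i\le\bar c$ and $(1-\alpha)e^{\bar c}<1$, then $Q_if\le(1-\alpha)e^{\bar c}+e^{\bar c}\nu(f)$ for $0\le f\le1$. So Assumption \ref{A2} holds with $V=1$.

(c) \emph{Unbounded costs.} On a Euclidean space let $X_{t+1}=H(X_t,a_t)+\xi_t$, with independent standard Gaussian $\xi_t$ and with $H$ Borel and continuous in $a$. Suppose that $|H(x,a)|\le\vartheta|x|+C$ with $\vartheta<1$, and $c_i(x,a)\le C(1+|x|)$. Take $V(x)=e^{s|x|}$ with $s(1-\vartheta)>C$. Then $Q_iV\le V/2$ outside some ball $B_0$. For $x\in B_0$ the costs and the means are bounded, so $Q_i(V1_{X\setminus B})\le1/2$ there for a large ball $B$. Both assumptions follow, with $\nu$ uniform on $B$ and $m=1$.
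\end{rem}

Put
\[
d=L\nu(V),\qquad D=1+\frac d{1-\beta},\qquad K=\{V\le2D\},
\]
and let $n(x)$ be the least $n\ge0$ with $\beta^nV(x)\le1$.

\begin{lem}\label{L:comp}
Let $\pi$ be any profile, $x\in X$ and $n\ge n(x)$. Let $Z_n$ stand for one of the $Z_n^i$ or for the constant $1$. Then
\begin{equation}\label{comp}
E_x^\pi[Z_nV(X_n)]\le D\,E_x^\pi[Z_n]<\infty,\qquad E_x^\pi[Z_n1_K(X_n)]\ge\tfrac12E_x^\pi[Z_n].
\end{equation}
\end{lem}

\begin{proof}
By Assumption \ref{A2}(i), $PV\le Q_iV\le\beta V+d$. So $y_t=E_x^\pi[Z_tV(X_t)]$ satisfies $y_{t+1}\le\beta y_t+dE_x^\pi[Z_t]\le(\beta+d)y_t$, and is finite. Since $E^\pi_x[Z_t]$ is nondecreasing and at least $1$,
\[
y_n\le\beta^nV(x)+\frac d{1-\beta}E_x^\pi[Z_n]\le D\,E_x^\pi[Z_n].
\]
The second inequality follows from $1_{X\setminus K}\le V/(2D)$.
\end{proof}

In particular $K$ is nonempty.

\section{Solution to the optimality equations}

For $x\in X$ and $w=(w_1,\dots,w_N)\in\mathbb B_V^N$, let $\Gamma(x,w)$ be the one-shot game in which player $i$ minimizes the continuous function $Q_iw_i(x,\cdot)$. Its set $\mathcal E(x,w)\subset\Sigma$ of mixed Nash equilibria is compact and nonempty \cite{G}. Put
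\[
Qw(x,\sigma)=\big(Q_iw_i(x,\sigma)\big)_{i\le N},\qquad F(x,w)=\{Qw(x,\sigma):\sigma\in\mathcal E(x,w)\}\subset\mathbb R^N .
\]
The set $\mathcal E(x,w)$ is the zero set of
\[
\sigma\mapsto\sum_i\Big[Q_iw_i(x,\sigma)-\min_{a^i}Q_iw_i(x,a^i,\sigma^{-i})\Big],
\]
which is continuous in $\sigma$ and Borel in $x$. Therefore $\mathcal E(\cdot,w)$ and $F(\cdot,w)$ are measurable compact-valued maps and have Borel selectors. By Filippov's theorem, a Borel selector of $F(\cdot,w)$ has the form $Qw(x,\sigma(x))$ for a Borel selector $\sigma$ of $\mathcal E(\cdot,w)$, and the same holds for selectors depending on a Borel parameter. For these facts see \cite[Chapter 18]{AB}.

We begin with the finite-horizon equations. Let $u_{0,i}=1$. For $n\ge1$ choose Borel maps $\sigma_n$ and $u_n=(u_{n,1},\dots,u_{n,N})$ with
\begin{equation}\label{backward}
\sigma_n(x)\in\mathcal E(x,u_{n-1}),\qquad u_n(x)=Qu_{n-1}(x,\sigma_n(x)).
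\end{equation}
By induction, $u_{n,i}\ge1$, and the numbers $\gamma_{n,i}=\|u_{n,i}\|_V$ satisfy
\begin{equation}\label{growth}
\gamma_{0,i}\le1,\qquad \frac1{2D}\le\gamma_{n+1,i}\le(1+d)\gamma_{n,i}.
\end{equation}
The equilibria in \eqref{backward} may be chosen quite differently at different states. The following estimate holds for all choices.

\begin{prop}\label{P:harnack}
There is $\eta>0$ such that $\eta\gamma_{n,i}1_K\le u_{n,i}\le\gamma_{n,i}V$ for all $n$ and $i$.
\end{prop}

\begin{proof}
Only the lower bound needs proof. We omit the index $i$. Take $m,\alpha$ from Assumption \ref{A2}(ii) with $r=2D$, take $n_0$ with $2D\beta^{n_0}\le1$, and put $\ell=m+n_0$.

Let $x\in K$, $n\ge\ell$ and $j\le n-\ell$. Let $\pi$ be a Markov profile which starts with $\sigma_n,\sigma_{n-1},\dots,\sigma_1$. Since $n-j-m\ge n_0\ge n(x)$, Lemma \ref{L:comp} gives $P_x^\pi(X_{n-j-m}\in K)\ge1/2$. The Markov property and Assumption \ref{A2}(ii) then give
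\[
u_n(x)=E_x^\pi[Z_{n-j}u_j(X_{n-j})]\ge E_x^\pi[u_j(X_{n-j})]\ge\frac\alpha2\,\nu(u_j).
\]
On the other hand, Assumption \ref{A2}(i) yields $\gamma_{j+1}\le\beta\gamma_j+L\nu(u_j)$. Iterating,
\[
\gamma_{n-\ell}\le1+\frac L{1-\beta}\max_{j\le n-\ell}\nu(u_j)\le\Big(1+\frac{2L}{\alpha(1-\beta)}\Big)u_n(x).
\]
As $\gamma_n\le(1+d)^\ell\gamma_{n-\ell}$, the claim holds for $n\ge\ell$. For $n<\ell$ we have $\gamma_n\le(1+d)^\ell\le(1+d)^\ell u_n(x)$.
\end{proof}

To pass to time-homogeneous equations we need densities.

\begin{assumption}\label{A3}
There are $\lambda\in\mathcal P(X)$ and a Borel function $p$ with $P(dy|x,a)=p(x,a,y)\lambda(dy)$. For each $x$, the map $a\mapsto V(\cdot)p(x,a,\cdot)$ is continuous from $A$ to $L^1(\lambda)$.
\end{assumption}

This holds in parts (a) and (c) of Remark \ref{R:ex}. It implies $\nu\ll\lambda$, by Assumption \ref{A2}(ii). Let $X_{\rm at}$ be the countable set of atoms of $\lambda$, and $X_{\rm c}=X\setminus X_{\rm at}$. We write $f_k\rightharpoonup f$ if $\sup_k\|f_k\|_V<\infty$ and $f_k/V\to f/V$ in the weak star topology of $L^\infty(\lambda)$. For fixed $x$, the functions $e^{c_i(x,a)}Vp(x,a,\cdot)$, $a\in A$, form a compact subset of $L^1(\lambda)$. Consequently
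\begin{equation}\label{unif}
f_k\rightharpoonup f\quad\Longrightarrow\quad\max_{a\in A}|Q_i(f_k-f)(x,a)|\to0\quad\text{for all }i\text{ and }x.
\end{equation}

The coupled ergodic optimality equations ask for numbers $\Lambda_i$ and positive functions $w_i$ with $(\Lambda_iw_i(x))_{i\le N}\in F(x,w)$ for all $x$. By Section 5 they may have no solution. Their convexification always has one.

\begin{thm}\label{T:relaxed}
Under Assumptions \ref{A1}, \ref{A2} and \ref{A3} there are numbers $\Lambda_i\ge1$ and nonnegative $w_i\in\mathbb B_V$ such that $u=(\Lambda_1w_1,\dots,\Lambda_Nw_N)$ satisfies
\begin{equation}\label{relaxed}
u(x)\in\co F(x,w)\ \text{ for }x\in X_{\rm c},\qquad u(x)\in F(x,w)\ \text{ for }x\in X_{\rm at}.
\end{equation}
Moreover $Q_iw_i>0$ everywhere, and there are $\eta,M>0$ with
\begin{equation}\label{twosided}
\eta1_K(x)\le Q_iw_i(x,a)\le MV(x)\qquad\text{for all }i,\ x,\ a.
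\end{equation}
\end{thm}

\begin{proof}
Let $M=(L+1)/(1-\beta)$, so that $\beta M+L=M-1$. Identifying functions which agree $\lambda$-a.e., put
\[
\mathcal W=\{w:0\le w_i\le MV,\ \nu(w_i)=1\ \forall i\},\qquad\mathcal U=\{u:0\le u_i\le(M-1)V\ \forall i\}.
\]
These sets are nonempty, convex, compact and metrizable for the convergence $\rightharpoonup$. The games $\Gamma(x,w)$ do not depend on the version of $w$. By Assumption \ref{A2}(i),
\begin{equation}\label{upper}
0\le Q_iw_i(x,a)\le(M-1)V(x)\qquad(w\in\mathcal W).
\end{equation}
For $u\in\mathcal U$ define
\[
\Lambda_i(u)=\max\{1,\nu(u_i)\},\qquad\Theta_i(u)=\frac{u_i}{\Lambda_i(u)}+1-\frac{\nu(u_i)}{\Lambda_i(u)}.
\]
Then $\Theta$ maps $\mathcal U$ continuously into $\mathcal W$.

To $(w,u,\sigma)\in\mathcal W\times\mathcal U\times\Sigma^{X_{\rm at}}$ we associate the set of all $(w',u',\sigma')$ in the same space such that
\begin{itemize}
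\item $w'=\Theta(u)$;
\item $u'(x)\in\co F(x,w)$ for a.e.\ $x\in X_{\rm c}$, and $u'(x)=Qw(x,\sigma(x))$ for $x\in X_{\rm at}$;
\item for $x\in X_{\rm at}$, each component of $\sigma'(x)$ is a best reply to $\sigma(x)$ in $\Gamma(x,w)$.
\end{itemize}
This set is convex. It is nonempty by \eqref{upper} and measurable selection.

To see that the graph is closed, let $(w_k,u_k,\sigma_k)$ and associated points $(w_k',u_k',\sigma_k')$ converge to $(w,u,\sigma)$ and $(w',u',\sigma')$. By \eqref{unif}, the cost functions of $\Gamma(x,w_k)$ converge uniformly to those of $\Gamma(x,w)$, for every $x$. On atoms $\rightharpoonup$ implies pointwise convergence, so the conditions on $X_{\rm at}$ pass to the limit. Moreover, limits of equilibria of $\Gamma(x,w_k)$ are equilibria of $\Gamma(x,w)$. Hence $\co F(x,w_k)$ eventually lies in any given neighbourhood of the compact convex set $\co F(x,w)$. By Mazur's lemma in $L^2(\lambda)$, applied to $u_k'/V$, there are convex combinations of $\{u'_l:l\ge k\}$ which converge a.e.\ to $u'$ as $k\to\infty$. Thus $u'(x)\in\co F(x,w)$ a.e.\ on $X_{\rm c}$.

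The Fan--Glicksberg theorem \cite{F,G} gives a fixed point $(w,u,\sigma)$. With $\Lambda_i=\Lambda_i(u)$ we have $w_i=u_i/\Lambda_i+s_i$, where $s_i=1-\nu(u_i)/\Lambda_i\ge0$. Suppose $s_i>0$; then $\Lambda_i=1$. Since $c_i\ge0$ and $P\ll\lambda$, we have $u_i\ge\operatorname{ess\,inf}w_i$ a.e. This gives $\operatorname{ess\,inf}w_i\ge\operatorname{ess\,inf}w_i+s_i$, which is impossible. So $u_i=\Lambda_iw_i$ a.e. On the exceptional null set we replace $u$ by a Borel selector of $F(\cdot,w)$, and we put $w_i=u_i/\Lambda_i$ everywhere. This proves \eqref{relaxed}.

The upper bound in \eqref{twosided} is contained in \eqref{upper}. For the lower bound fix $i$, choose a Borel minimizer $a_*(x)$ of $Pw_i(x,\cdot)$, and let $P_*(\cdot|x)=P(\cdot|x,a_*(x))$. Then $Q_iw_i(x,a)\ge P_*w_i(x)$ for all $a$, and \eqref{relaxed} gives $\Lambda_iw_i\ge P_*w_i$. If $V(x)\le r$ and $m,\alpha$ are as in Assumption \ref{A2}(ii), it follows that
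\[
Q_iw_i(x,a)\ge P_*w_i(x)\ge\Lambda_i^{1-m}P_*^mw_i(x)\ge\alpha\Lambda_i^{1-m}.
\]
This proves positivity, and $r=2D$ gives $\eta$.
\end{proof}

\section{Existence of Nash equilibrium}

Proposition \ref{P:harnack} and Lemma \ref{L:comp} show that the state at which a finite-horizon equilibrium is started changes its expected exponential cost only by a bounded factor. So if such equilibria are played one after another, a player gains only a bounded factor per block by manipulating the next starting state. This is negligible when the blocks become long.

\begin{thm}\label{T:markov}
Under Assumptions \ref{A1} and \ref{A2} there is a Nash equilibrium in Markov strategies. It satisfies \eqref{values} for some constants $\rho_1,\dots,\rho_N$.
\end{thm}

\begin{proof}
By \eqref{growth} there are positive integers $n_1<n_2<\cdots$ such that $n_j^{-1}\ln\gamma_{n_j,i}$ converges, for every $i$, to a finite limit $\rho_i$. Let $T_1,T_2,\dots$ be the sequence consisting of $n_2$ copies of $n_1$, then $n_3$ copies of $n_2$, and so on. Put $t_0=0$ and $t_k=T_1+\dots+T_k$. If $T_k=n_j$ with $j\ge2$, then $t_{k-1}\ge n_{j-1}n_j$. Hence $T_k\to\infty$ and $t_k/t_{k-1}\to1$. Let $\pi^*$ use $\sigma_{T_k},\dots,\sigma_1$, in this order, at the times $t_{k-1},\dots,t_k-1$.

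Fix $i$, $x$ and $\pi=(\pi^i,\pi^{*-i})$. Applying the equilibrium property in \eqref{backward} at each stage of the $k$th block, starting with the last, we get
\[
E_x^\pi[Z^i_{t_k}\mid h_{t_{k-1}}]\ge Z^i_{t_{k-1}}u_{T_k,i}(X_{t_{k-1}}),
\]
with equality if $\pi=\pi^*$. Put $y_k=E_x^\pi[Z^i_{t_k}]$. When $t_{k-1}\ge n(x)$, Proposition \ref{P:harnack} and \eqref{comp} give
\[
y_k\ge\frac\eta2\,\gamma_{T_k,i}\,y_{k-1},\qquad\text{and}\qquad y_k\le D\,\gamma_{T_k,i}\,y_{k-1}\quad\text{if }\pi=\pi^*.
\]
Take logarithms and sum over $k$. Since $k/t_k\to0$ and $T_k^{-1}\ln\gamma_{T_k,i}\to\rho_i$, we obtain \eqref{values} along the times $t_k$. It extends to all times because $E_x^\pi[Z_n^i]$ is nondecreasing in $n$ and $t_k/t_{k-1}\to1$.
\end{proof}

In the rest of this section Assumption \ref{A3} also holds, and $\Lambda_i,w,u,\eta,M$ are as in Theorem \ref{T:relaxed}. We need two known results on a bounded measurable map $G$ from $X$ to the nonempty compact subsets of a Euclidean space.
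\begin{itemize}
\item \emph{Lyapunov's theorem} \cite{Au}. With respect to a finite atomless measure, every Borel selector of $\co G$ has the same integral as some Borel selector of $G$.
\item \emph{Mertens' theorem} \cite{M}. Let $q$ be a Borel stochastic kernel from a Polish space $S$ to $X$, and let $v$ be a Borel function on $S$. Suppose that each $v(s)$ is the $q(\cdot|s)$-integral of some Borel selector of $G$. Then there is a jointly Borel function $g$ with $g(s,y)\in G(y)$ and $\int g(s,y)q(dy|s)=v(s)$ for all $s$ and $y$.
\end{itemize}

\begin{lem}\label{L:pur}
For any $\phi_1,\dots,\phi_l\in L^1(\lambda)$ there is a Borel selector $\tilde u$ of $F(\cdot,w)$, equal to $u$ on $X_{\rm at}$, with $\int\phi_j\,(\tilde u-u)V^{-1}d\lambda=0$ for all $j$. Consequently there are Borel selectors $\tilde u_k$ of $F(\cdot,w)$ with $\tilde u_k\rightharpoonup u$.
\end{lem}

\begin{proof}
Put $\phi=1+\sum_j|\phi_j|$. Apply Lyapunov's theorem to the measure $\phi\lambda$ on $X_{\rm c}$ and to the image of $F(x,w)$ under the linear map $v\mapsto\big(\phi_j(x)v/(\phi(x)V(x))\big)_{j\le l}$. By Filippov's theorem the resulting selector comes from a selector of $F(\cdot,w)$. For the last claim use the first $k$ terms of a dense sequence in $L^1(\lambda)$.
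\end{proof}

\begin{lem}\label{L:ver}
Let $g:X\times A\times X\to\mathbb R^N$ be Borel, with
\begin{equation}\label{match}
g(x,a,y)\in F(y,w),\qquad\int g(x,a,y)P(dy|x,a)=\int u(y)P(dy|x,a)
\end{equation}
for all $x,a,y$. Then there is a Nash equilibrium with one period of memory and values $\ln\Lambda_i$. If $g$ depends only on $y$, the equilibrium can be taken stationary.
\end{lem}

\begin{proof}
Choose a Borel map $\sigma(x,a,y)\in\mathcal E(y,w)$ with $Qw(y,\sigma(x,a,y))=g(x,a,y)$, depending only on $y$ if $g$ does. Fix $(X_{-1},a_{-1})$ arbitrarily, and let $\pi^*$ play $\sigma(X_{n-1},a_{n-1},X_n)$ at time $n$.

Let $\pi=(\pi^i,\pi^{*-i})$ and $Y_n=g_i(X_{n-1},a_{n-1},X_n)$. By \eqref{match} and the equilibrium property of $\sigma$,
\[
E^\pi_x\big[e^{c_i(X_n,a_n)}Y_{n+1}\mid h_n\big]=\Lambda_iE^\pi_x\big[Q_iw_i(X_n,a_n)\mid h_n\big]\ge\Lambda_iY_n,
\]
with equality if $\pi=\pi^*$. Thus $y_n=E_x^\pi[Z^i_nY_n]$ satisfies $y_{n+1}\ge\Lambda_iy_n$, with equality if $\pi=\pi^*$. By \eqref{twosided} and \eqref{comp},
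\begin{equation}\label{equiv}
\frac\eta2E_x^\pi[Z_n^i]\le y_n\le MD\,E_x^\pi[Z_n^i]\qquad(n\ge n(x)).
\end{equation}
This proves \eqref{values} with $\rho_i=\ln\Lambda_i$.
\end{proof}

\begin{thm}\label{T:homog}
Under Assumptions \ref{A1}, \ref{A2} and \ref{A3}:
\begin{itemize}
\item[(i)] there is a Nash equilibrium with one period of memory and values $\ln\Lambda_i$;
\item[(ii)] for every $\eps>0$ there is a stationary $\eps$-equilibrium.
\end{itemize}
\end{thm}

\begin{proof}
(i) Take $S=X\times A$, $G(y)=F(y,w)/V(y)$ and
\[
q(dy|x,a)=\frac{V(y)P(dy|x,a)}{PV(x,a)},\qquad v(x,a)=\int\frac{u(y)}{V(y)}\,q(dy|x,a).
\]
Lemma \ref{L:pur} with $\phi_1=Vp(x,a,\cdot)$ verifies the hypothesis of Mertens' theorem. Multiplying the resulting function by $V(y)$ gives \eqref{match}, and Lemma \ref{L:ver} applies.

(ii) Take $\tilde u_k\rightharpoonup u$ from Lemma \ref{L:pur}, and stationary profiles $\tilde\sigma_k(x)\in\mathcal E(x,w)$ with $Qw(x,\tilde\sigma_k(x))=\tilde u_k(x)$. Fix $i$ and put
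\[
e_k(x)=\max_a|Q_i(\tilde u_{k,i}-u_i)(x,a)|,\qquad\bar Qf(x)=\max_aQ_if(x,a).
\]
The sequence $e_k$ is bounded in $\mathbb B_V$, say by $C$, and tends to $0$ pointwise by \eqref{unif}.

If a nonnegative sequence $f_k$ is bounded in $\mathbb B_V$ and tends to $0$ pointwise, then so does $\bar Qf_k$, again by \eqref{unif}. Also $\nu(f_k)\to0$, so Assumption \ref{A2}(i) gives $\limsup_k\|\bar Qf_k\|_V\le\beta\limsup_k\|f_k\|_V$. Hence $\limsup_k\|\bar Q^\ell e_k\|_V\le C\beta^\ell$ for every $\ell$. Given $\delta\in(0,1)$, we can therefore fix $\ell$ and then $k$, the same for all players, so that $\|\bar Q^\ell e_k\|_V\le\delta\eta/(2D)$.

Let $\pi=(\pi^i,\tilde\sigma_k^{-i})$ and $y_n=E_x^\pi[Z_n^i\tilde u_{k,i}(X_n)]$. The bounds \eqref{equiv} hold for this sequence too. For $n\ge n(x)+\ell$, Lemma \ref{L:comp} gives
\[
E_x^\pi[Z_n^ie_k(X_n)]\le E_x^\pi\big[Z^i_{n-\ell}\,\bar Q^\ell e_k(X_{n-\ell})\big]\le\frac{\delta\eta}2E_x^\pi[Z^i_{n-\ell}]\le\delta y_n .
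\]
Since $u_i=\Lambda_iw_i$, it follows that
\[
\big|y_{n+1}-\Lambda_iE_x^\pi[Z_n^iQ_iw_i(X_n,a_n)]\big|\le\delta y_n.
\]
The expectation here is at least $y_n$, and equals $y_n$ if $\pi=\tilde\sigma_k$. By \eqref{equiv} we conclude that $J_i^\pi(x)\ge\ln(\Lambda_i-\delta)$ and $J_i^{\tilde\sigma_k}(x)\le\ln(\Lambda_i+\delta)$. As $\Lambda_i\ge1$, no deviation gains more than $\ln\frac{1+\delta}{1-\delta}$, which is less than $\eps$ for small $\delta$.
\end{proof}

For exact stationary equilibria we need some structure.

\begin{assumption}\label{A4}
There are two players, and at each $x\in X_{\rm c}$ at least one of the following holds.
\begin{itemize}
\item[(i)] For $i=1,2$, the measure $e^{c_i(x,a)}P(\cdot|x,a)$ is the sum of a measure depending only on $a^1$ and a measure depending only on $a^2$.
\item[(ii)] Each $c_i(x,\cdot)$ is the sum of a function of $a^1$ and a function of $a^2$, and $P(\cdot|x,a)$ depends on the action of only one player.
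\item[(iii)] $P(\cdot|x,a)=P_1(\cdot|x,a^1)+P_2(\cdot|x,a^2)$ with substochastic $P_1,P_2$, and $c_i(x,a)$ does not depend on $a^i$, for $i=1,2$.
\end{itemize}
\end{assumption}

\begin{thm}\label{T:stat}
Let Assumptions \ref{A1}, \ref{A2} and \ref{A3} hold. Suppose either that Assumption \ref{A4} holds, or that the functions $1_{X_{\rm c}}p(x,a,\cdot)$, $(x,a)\in X\times A$, span a finite-dimensional subspace of $L^1(\lambda)$. Then there is a stationary Nash equilibrium with values $\ln\Lambda_i$.
\end{thm}

\begin{proof}
In the finite-dimensional case, let $p_1,\dots,p_l$ be a basis of the span. Lemma \ref{L:pur} with $\phi_j=Vp_j$ gives a selector $\tilde u$ for which $g(x,a,y)=\tilde u(y)$ satisfies \eqref{match}. Lemma \ref{L:ver} applies.

Under Assumption \ref{A4}, fix $x\in X_{\rm c}$ and let $\{i,j\}=\{1,2\}$. In each of the three cases we can write
\[
Q_iw_i(x,a)=f_1(a^j)f_2(a^i)+f_3(a^j)\quad\text{with }f_1>0;
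\]
in case (ii) we use $Q_iw_i>0$. So the compact set $B_i$ of minimizers in $a^i$ does not depend on $a^j$, and $\mathcal E(x,w)=\mathcal P(B_1)\times\mathcal P(B_2)$. On this set the cost of player $i$ is $\int\min_{a^i}Q_iw_i(x,a)\,\sigma^j(da^j)$, which is affine in $\sigma$. Hence $F(x,w)$ is convex. By \eqref{relaxed}, $u$ is a selector of $F(\cdot,w)$, and Lemma \ref{L:ver} applies with $g(x,a,y)=u(y)$.
\end{proof}

\section{Nonexistence of stationary Nash equilibrium}

In this section there are two players, whose actions are denoted by $a,b\in\{-1,1\}$. We allow bounded costs of either sign, since adding a constant to $c_i$ only adds that constant to $J_i$. We first record a necessary condition for a stationary equilibrium, and a uniqueness property of Cauchy transforms.

\begin{lem}\label{L:nec}
Suppose that the costs are bounded and that $P$ has a density with respect to $\lambda\in\mathcal P(X)$ lying between two positive constants. Let $(\Phi,\Psi)$ be a stationary pair from which no player has a stationary deviation that strictly lowers his cost at every initial state. Then there are bounded positive Borel functions $W_1,W_2$ such that, with $\Lambda_i=\lambda(W_i)$ and
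\begin{equation}\label{Udef}
U_i(x,a,b)=e^{c_i(x,a,b)}\,PW_i(x,a,b)/\Lambda_i,
\end{equation}
we have $W_i(x)=U_i(x,\Phi(x),\Psi(x))$ for all $x$. Moreover, for $\lambda$-a.e.\ $x$, the pair $(\Phi(x),\Psi(x))$ is a Nash equilibrium of the one-shot game with costs $U_i(x,\cdot,\cdot)$.
\end{lem}

\begin{proof}
We treat player 1. The operator $Tf(x)=Q_1f(x,\Phi(x),\Psi(x))$ has a kernel, with respect to $\lambda$, lying between two positive constants. By the Jentzsch--Birkhoff theorem \cite{B}, such an operator has an eigenvalue $\Lambda_1>0$ with an eigenfunction $W_1$ lying between two positive constants. We scale it so that $\lambda(W_1)=\Lambda_1$. Then $W_1=U_1(\cdot,\Phi,\Psi)$ and $J_1^{\Phi,\Psi}=\ln\Lambda_1$.

Suppose that for some action $a$ the set $\{x:U_1(x,a,\Psi(x))<W_1(x)\}$ has positive measure. Let player 1 switch to $a$ on this set, and let $\tilde T$ be the new operator. Then $\tilde TW_1=\Lambda_1W_1-g$, where $g\ge0$ and $\lambda(g)>0$. Since $\inf\tilde Tg>0$,
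\[
\tilde T^2W_1\le\Lambda_1^2W_1-\tilde Tg\le\tilde\Lambda^2W_1\quad\text{for some }\tilde\Lambda\in(0,\Lambda_1).
\]
So the deviation has cost at most $\ln\tilde\Lambda$ at every initial state, a contradiction.
\end{proof}

For bounded Borel $f$ on $I=[0,1]$ define
\[
G_1f(s)=\int_0^1\frac{f(t)}{s+t+1}\,dt,\qquad G_2f(s)=\int_0^1\frac{f(t)}{s+t+3}\,dt .
\]
These operators are symmetric on $L^2(I)$, and $|G_jf|\le\|f\|_{L^1}$ on $I$.

\begin{lem}\label{L:cauchy}
If $G_1f_1+G_2f_2$ has infinitely many zeros in $I$, then $f_1=f_2=0$ a.e. In particular $G_jf=0$ a.e.\ implies $f=0$ a.e.
\end{lem}

\begin{proof}
The function equals $\int(s+v)^{-1}\mu(dv)$, where $\mu$ has density $f_1(v-1)$ on $[1,2]$, density $f_2(v-3)$ on $[3,4]$, and no other mass. It is real analytic for $s>-1$, so it vanishes identically. Differentiating at $0$ gives $\int v^{-n}\mu(dv)=0$ for all $n\ge1$. By the Stone--Weierstrass theorem, $\mu=0$.
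\end{proof}

\begin{thm}\label{T:counter}
For every $\delta\in(0,1)$ there is a two-player game with a compact metric state space and two actions for each player such that:
\begin{itemize}
\item[(i)] $P(\cdot|x,a,b)=P_1(\cdot|x,a)+P_2(\cdot|x,b)$ with substochastic kernels $P_1,P_2$, and $P$ has a density with values in $[1-\delta,1+\delta]$ with respect to a probability measure of full support;
\item[(ii)] $c_1$ depends only on $x$, $c_2$ depends only on $(x,b)$, and $0\le c_i\le\delta$;
\item[(iii)] from every stationary pair, some player has a stationary deviation that strictly lowers his ergodic cost at every initial state.
\end{itemize}
\end{thm}

The idea is as follows. At each state $s\in I$, both players follow the sign of an analytic function $z(s)$ whenever it is nonzero. The other states make $z$ a negative feedback of the two functions $W_1,W_2$. The feedback forces $(W_1,W_2)$ to equal, a.e.\ on $I$, the midpoint of two one-shot equilibrium cost vectors. This midpoint is not itself an equilibrium cost vector.

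\begin{proof}
\emph{Step 1: the game.} Let $X$ be the disjoint union of the five pieces
\[
I,\qquad O=\{-1,1\}^2,\qquad\{r\},\qquad S_j=\{j\}\times I\times[-1,1]\times\{-1,1\}\quad(j=1,2).
\]
Let $\lambda$ give mass $1/5$ to each piece and be uniform on it. For a bounded Borel function $f$ on $X$, define functions on $I$ by
\[
f^\circ(s)=f(s)-f(r),\qquad f^{(j)}(t)=\frac14\int_{-1}^1\big[f(j,t,\tau,1)-f(j,t,\tau,-1)\big]d\tau .
\]
For $i,j\in\{1,2\}$ and $s,t\in I$, define signed measures on $X$ by
\[
\mu_i(f)=\frac14\sum_{o\in O}o_if(o),\qquad\varphi_{j,t}(f)=G_jf^\circ(t),\qquad\psi_s(f)=G_1f^{(1)}(s)+G_2f^{(2)}(s).
\]
Each has total mass $0$ and a density with respect to $\lambda$ bounded by $5$ in absolute value. For a small $\eps>0$, the costs and transitions are given by the following table.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c|c}
x&e^{c_1}&e^{c_2}&P(\cdot|x,a,b)-\lambda\\\hline
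o\in O&1+\eps o_1&1+\eps o_2+2\eps^2&0\\
r&1&1&-2\eps^3\mu_2\\
(1,t,\tau,\zeta)\in S_1&1+\eps\zeta\tau&1&3\eps^3\tau\,\varphi_{1,t}\\
(2,t,\tau,\zeta)\in S_2&1&1-\eps^3\tau b&\eps^3b\,\varphi_{2,t}-\eps\zeta b\,\mu_1\\
s\in I&1&1-\eps^2b&\eps b\,\mu_1+\eps(a+b)\mu_2+\eps a\,\psi_s
\end{array}
\]
All constants in the symbols $O(\cdot)$ below are absolute, and $\eps$ is taken sufficiently small.

Let $P_1$ be $\lambda/2$ plus the terms containing $a$, and let $P_2$ be $\lambda/2$ plus the remaining terms. Both have mass $1/2$ and density $1/2+O(\eps)$, so (i) holds. Since $c_i=O(\eps)$, property (ii) holds after a constant is added to the costs. We prove (iii) for the costs in the table.

Suppose that (iii) fails for $(\Phi,\Psi)$, and take $W_i,\Lambda_i,U_i$ from Lemma \ref{L:nec}. As $W_i>0$ and the density of $P$ is $1+O(\eps)$, formula \eqref{Udef} gives $U_i=1+O(\eps)$. Hence
\[
W_i=1+O(\eps),\qquad\Lambda_i=1+O(\eps),\qquad\kappa_i:=\eps^2/\Lambda_i=\eps^2+O(\eps^3).
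\]
We now compute $U_i=e^{c_i}\big(1+(P-\lambda)(W_i)/\Lambda_i\big)$ on each piece.

\medskip
\emph{Step 2: the auxiliary states.} On $O$ we have $W_i=e^{c_i}$. So $\mu_i(W_i)=\eps$, and $\mu_i(W_j)=0$ for $i\ne j$. It follows that
\begin{equation}\label{ref}
W_1(r)=1,\qquad W_2(r)=1-2\eps^2\kappa_2 .
\end{equation}
Put $R_{ij}(t)=\eps^3G_jW_i^\circ(t)/\Lambda_i=O(\eps^4)$. On $S_1$,
\[
W_1=(1+\eps\zeta\tau)(1+3\tau R_{11}(t)),\qquad W_2=1+3\tau R_{21}(t).
\]
Therefore $W_1^{(1)}=\eps R_{11}$ and $W_2^{(1)}=0$. On $S_2$,
\begin{align*}
U_1&=1+bR_{12}(t)-\kappa_1\zeta b,\\
U_2&=(1-\eps^3\tau b)(1+bR_{22}(t))=1-\eps^3\tau R_{22}(t)+b\,(R_{22}(t)-\eps^3\tau).
\end{align*}
Thus at a.e.\ point of $S_2$ player 2 uses $b=\sgn(\tau-\eps^{-3}R_{22}(t))$, which does not depend on $\zeta$. Since $|\eps^{-3}R_{22}|\le1$, the mean of this action over $\tau\in[-1,1]$ is $-\eps^{-3}R_{22}(t)$. Therefore $W_1^{(2)}=\kappa_1\eps^{-3}R_{22}$ and $W_2^{(2)}=0$ a.e.

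We conclude that for every $s\in I$ we have $\psi_s(W_2)=0$ and
\begin{equation}\label{z}
z(s):=-\frac{\eps\,\psi_s(W_1)}{\Lambda_1}=-q_1\,G_1^2W_1^\circ(s)-q_2\,G_2^2W_2^\circ(s),
\end{equation}
where $q_1=\eps^5/\Lambda_1^2$ and $q_2=\eps^3/(\Lambda_1^2\Lambda_2)$ lie in $(0,1)$.

\medskip
\emph{Step 3: the states in $I$.} Here
\[
U_1=1+\kappa_1b-az(s),\qquad U_2=(1-\eps^2b)(1+\kappa_2(a+b))=1+\eps^2a+O(\eps^3).
\]
The mean of $W_2$ on $O$ is $1+2\eps^2$, and $W_2=1+O(\eps^3)$ on $\{r\}\cup S_1\cup S_2$. Since $\Lambda_2=\lambda(W_2)$, the number $\omega=(\Lambda_2-1)/\eps^2$ lies within $O(\eps)$ of $[1/5,3/5]$. In particular
\begin{equation}\label{omega}
\eps^2<\omega<1 .
\end{equation}
Using $\kappa_2-\eps^2=-\eps^2\kappa_2\omega$, $b^2=1$ and \eqref{ref}, we obtain the exact formulas
\begin{equation}\label{main}
U_1-W_1(r)=\kappa_1b-az(s),\qquad U_2-W_2(r)=\kappa_2\big[a+\eps^2-\eps^2b(a+\omega)\big].
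\end{equation}
They remain valid for mixed actions when $a$ and $b$ are replaced by their means.

\medskip
\emph{Step 4: $z$ has infinitely many zeros.} Suppose not, and let $\chi=\sgn z$. By \eqref{main} and \eqref{omega}, at a.e.\ $s$ player 1 uses $a=\chi(s)$ and player 2 uses $b=\sgn(a+\omega)=\chi(s)$. Hence
\[
W_1^\circ=\kappa_1\chi-|z|,\qquad W_2^\circ=\kappa_2(1-\eps^2\omega)\chi\qquad\text{a.e.}
\]
Insert this into \eqref{z}, multiply by $\chi$ and integrate over $I$. The symmetry of $G_1$ and $G_2$ gives
\[
\|z\|_{L^1}=-q_1\kappa_1\|G_1\chi\|_{L^2}^2-q_2\kappa_2(1-\eps^2\omega)\|G_2\chi\|_{L^2}^2+q_1\int_0^1\chi\,G_1^2|z|\,ds\le q_1\|z\|_{L^1}.
\]
Since $q_1<1$, we get $z=0$ a.e., contrary to the supposition.

\medskip
\emph{Step 5: the contradiction.} By Step 4, \eqref{z} and Lemma \ref{L:cauchy}, $G_1W_1^\circ=G_2W_2^\circ=0$ a.e. A second application of the lemma gives $W_1^\circ=W_2^\circ=0$ a.e., and so $z\equiv0$. Choose $s\in I$ at which $W_1^\circ(s)=W_2^\circ(s)=0$ and $(\Phi(s),\Psi(s))$ is a one-shot equilibrium. Let $\bar a,\bar b$ be the mean actions at $s$. The first formula in \eqref{main} gives $\bar b=0$. So player 2 uses both actions and is indifferent between them, which forces $\bar a=-\omega$. The second formula then gives $W_2^\circ(s)=\kappa_2(\eps^2-\omega)$. This is negative by \eqref{omega}, a contradiction.
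\end{proof}

\begin{rem}\label{R:false}
The game of Theorem \ref{T:counter} satisfies every hypothesis of \cite[Theorem 4.1]{BPPS}. The action sets are finite, so the continuity and integrability conditions hold. The costs and the transitions are additive. Every nonempty open set has positive transition probability, any two transition laws are within $2\delta$ in total variation norm, and ratios of densities are at most $(1+\delta)/(1-\delta)$. So that theorem is false, and assuming small costs does not repair it. Its proof breaks down at \cite[Lemma 4.1]{BPPS}, where convergence at each state is inferred from weak star convergence of strategies. This inference fails for rapidly oscillating strategies.
\end{rem}

We can now say how much of that theorem survives. Write an ARAT game as
\[
c_i(x,a,b)=c_{i1}(x,a)+c_{i2}(x,b),\qquad P(\cdot|x,a,b)=P_1(\cdot|x,a)+P_2(\cdot|x,b),
\]
where the action spaces are again arbitrary compact metric spaces.

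\begin{cor}\label{C:dich}
Let $\mathcal D$ be a subset of the six summands $c_{11},c_{12},c_{21},c_{22},P_1,P_2$. Consider all two-player games which satisfy the hypotheses of \cite[Theorem 4.1]{BPPS}, with positive densities, and in which the summands outside $\mathcal D$ do not depend on the actions. Every such game has a stationary Nash equilibrium if and only if $\mathcal D$ contains neither $\{c_{11},P_1,P_2\}$ nor $\{c_{22},P_1,P_2\}$. For every $\mathcal D$, every such game has a Markov Nash equilibrium, a Nash equilibrium with one period of memory, and a stationary $\eps$-equilibrium for each $\eps>0$.
\end{cor}

\begin{proof}
By Remark \ref{R:ex}(a), these games satisfy Assumptions \ref{A1}, \ref{A2} and \ref{A3}. So the last sentence follows from Theorems \ref{T:markov} and \ref{T:homog}.

If $\mathcal D$ contains neither triple, then it omits one of $P_1,P_2$, or it omits both $c_{11}$ and $c_{22}$. So part (ii) or part (iii) of Assumption \ref{A4} holds, and Theorem \ref{T:stat} gives a stationary equilibrium. If $\mathcal D$ contains $\{c_{22},P_1,P_2\}$, the game of Theorem \ref{T:counter} belongs to the class by Remark \ref{R:false} and has no stationary equilibrium. For the other triple, exchange the players.
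\end{proof}

\end{document}
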